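# Optimal Local Coresets for Low-Frequency Signals on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the mean of a graph signal can be estimated from $T$ node values and $o(\sqrt n)$ Laplacian columns, where the number of nodes $n$ may be arbitrarily large relative to $T$. We consider graphs of maximum degree $d\ge3$ and noiseless signals of variance at most one whose nonconstant frequencies lie in $[\delta,\omega]$, with $0<\delta<\omega<d-2\sqrt{d-1}$. The minimax root-mean-square error over all adaptive, nonlinear estimators is $\Theta(T^{-\beta})$, where
$$\beta=\max\Big\{\frac12,\ \log_{d-1}\frac{\sqrt\omega+\sqrt\delta}{\sqrt\omega-\sqrt\delta}\Big\}.$$
Thus local access beats the Monte Carlo rate exactly when $\omega/\delta$ is below the Ramanujan ratio $(d+2\sqrt{d-1})/(d-2\sqrt{d-1})$. A coreset with signed weights attains the rate. We also show that, in the worst case, local coresets for the first $K$ eigenvectors stay at the Monte Carlo rate until their size is of order $(d-1)^{K-1}$, even when the eigenvalues are known. With the full graph, $K$ nodes give zero error. The lower bounds come from a new inequality for sparse signed measures on trees.

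## 1 Introduction

Polls, sensor networks and health surveys ask for the average of a function on a graph, and pay for every node they measure. A *coreset* is a small weighted set of nodes whose weighted sum stands in for that average. The baseline is Monte Carlo: $T$ random nodes give error $T^{-1/2}$ without looking at the graph. A coreset method should turn smoothness of the signal into a smaller error.

Many methods do so using the whole graph. Deterministic ones optimize a spectral or diffusion criterion (Linderman and Steinerberger, 2020; Vahidian et al., 2020; Cloninger and Mhaskar, 2021). Random ones sample from a distribution adapted to the graph (Puy et al., 2018; Gupta et al., 2026). Given the first $K$ eigenvectors, one can integrate all of them exactly with $K$ nodes (Steinerberger and Thomas, 2022).

Shen and Cloninger (2026) consider graphs that are too large for this, and select nodes after reading only a few columns of the Laplacian. They bound the error for band-limited signals in terms of the cluster balance of the sample. This leaves open whether partial access can beat Monte Carlo at all, and by how much.

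We answer this question for graphs of maximum degree $d\ge 3$, noiseless signals with frequencies below $d-2\sqrt{d-1}$, and algorithms that read $o(\sqrt n)$ columns as $n\to\infty$ with $T$ fixed. In this setting we prove the following.

- For signals whose nonconstant frequencies lie in $[\delta,\omega]$, the minimax error is $\Theta(T^{-\beta})$, with $\beta$ as in the abstract. The lower bound covers estimators that adapt to the observed values and combine them nonlinearly (Theorem 4).
- For every power spectrum, a polynomial filter around random nodes is an optimal coreset on random lifts of regular graphs, up to a factor $120$ in size and $16d/\delta$ in mean squared error. On these graphs, nonnegative weights do not improve on Monte Carlo (Theorem 3).
- Given the first $K$ eigenvalues of a connected graph, $3(d-1)^{K-1}$ nodes integrate the first $K$ eigenvectors exactly. With fewer than $(d-1)^{K-1}/40$ nodes, no local coreset beats the Monte Carlo rate in the worst case (Theorem 5).

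Our upper bounds use classical ideas. Chebyshev acceleration is treated by Golub and Varga (1961). Polynomial filters are used for distributed averaging by Sandryhaila et al. (2014) and, through orthogonal polynomials, by Berthier et al. (2020). Marques et al. (2016) observed that a $K$-band-limited signal can be recovered from a neighborhood of radius $K-1$. Roch and Rohe (2018) use generalized least squares on referral trees to restore the Monte Carlo rate.

The new part is the matching lower bound, which must exclude every irregular arrangement of nodes and every choice of signed weights. Exponential lower bounds are known for other local spectral tasks, including linear systems (Andoni et al., 2019), matrix functions (Montanaro and Shao, 2024) and spectral densities (Peng et al., 2026). Clustering algorithms need about $\sqrt n$ queries or more (Chiplunkar et al., 2018; Kapralov et al., 2026). We know of no earlier work that determines the rate of local mean estimation.

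**Organization.** Section 2 fixes the model, and Section 3 describes the coreset. Section 4 states the results, and Section 5 lists open problems. Appendix A records the cited results, and Appendix B contains the proofs.

## 2 Preliminaries

### 2.1 Graph Laplacian and Paley–Wiener Space

Fix $d\ge3$ and put
$$q=d-1,\qquad \lambda_*=d-2\sqrt q=(\sqrt q-1)^2 .$$
Let $G$ be a simple graph on $\{1,\dots,n\}$ with maximum degree at most $d$. Its Laplacian $L=D-A$ has eigenvalues $0=\lambda_0\le\dots\le\lambda_{n-1}$ and orthonormal eigenvectors $u_k$, with $u_0=\mathbf 1/\sqrt n$. The Paley–Wiener space is $PW_\omega(L)=\operatorname{span}\{u_k:\lambda_k\le\omega\}$.

A signal $f$ has mean $\mu=\frac1n\sum_xf(x)$. Its *power spectrum* $\nu_f$ is the measure that puts mass $(u_k^\top f)^2/n$ at $\lambda_k$ for each $k\ge1$. The total mass is the variance of $f$.

Let $\mathcal B(\delta,\omega)$ be the class of pairs $(G,f)$, of any size $n$, such that $f$ has variance at most one and $\nu_f$ is supported in $[\delta,\omega]$. If $\lambda_1\ge\delta$, these are exactly the signals in $PW_\omega(L)$ of variance at most one.

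We assume $\omega<\lambda_*$. This is the natural low-frequency range: for any fixed $\omega>\lambda_*$, Serre's form of the Alon–Boppana theorem gives $\dim PW_\omega(L)=\Omega(n)$ on all $d$-regular graphs.

For a probability measure $\nu$, the *Christoffel function* at zero is
$$\Lambda_k(\nu)=\min\Big\{\int p^2\,d\nu:\ \deg p\le k,\ p(0)=1\Big\}.$$

### 2.2 Local Estimators and Coreset Rules

A *local estimator with budget $T$* is a randomized algorithm that is given $n$, reads at most $T$ values of $f$ and at most $Q(n)$ columns of $L$, and returns a number $\hat\mu$. The reads may be interleaved adaptively. We require only that $Q(n)=o(\sqrt n)$ as $n\to\infty$ with $T$ fixed. Computation is unrestricted.

A *local coreset rule* is a local estimator that chooses a vector $w$ from the columns alone and returns $w^\top f$. Here $w$ has at most $T$ nonzero entries and $\sum_xw_x=1$. The greedy method of Shen and Cloninger, with $o(\sqrt n)$ candidates per step, is such a rule with equal weights.

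## 3 Local Coreset Selection

### 3.1 Proposed Method

A filter $p(L)$ with $p(0)=1$ preserves the mean and can remove most of the variance. We apply Monte Carlo to the filtered signal.

> **Algorithm 1: Filtered Ball Coreset**
>
> **Input:** a polynomial $p$ of degree at most $k$ with $p(0)=1$, and a number of seeds $\ell$.
> 1. Draw independent uniform nodes $x_1,\dots,x_\ell$.
> 2. Read the columns of the nodes within distance $k-1$ of a seed.
> 3. Return $w=\frac1\ell\sum_ip(L)\mathbf 1_{x_i}$.

**Proposition 1 (Error of the Filtered Ball Coreset).** *On every graph of maximum degree at most $d$, the vector $w$ sums to one and has at most $3\ell q^k$ nonzero entries, or at most $\ell$ if $k=0$. For every signal $f$,*
$$\mathbb E(w^\top f-\mu)^2=\frac1\ell\int p^2\,d\nu_f .$$

*Proof.* A ball of radius $k$ has at most $1+d(q^k-1)/(q-1)\le3q^k$ nodes, and $p(L)\mathbf 1=\mathbf 1$. The number $w^\top f$ is the average of $p(L)f$ at $\ell$ independent uniform nodes. This signal has mean $\mu$ and variance $\int p^2d\nu_f$. ∎

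### 3.2 Cost of Partial Graph Access

**Time and memory cost.** The vectors $L^j\mathbf 1_x$, $j\le k$, are supported in balls whose size bounds grow geometrically. The algorithm therefore uses $O(\ell q^k)$ columns, arithmetic operations and words of memory, independently of $n$.

**Stability.** The weights are signed and can be large. If the roots of $p$ lie in $[\delta,\omega]$, then $|p|\le(2d/\delta)^k$ on $[0,2d]$. Variance $\sigma^2$ outside the band thus adds at most $\sigma^2(2d/\delta)^{2k}/\ell$ to the mean squared error. The rates below concern exactly band-limited signals.

## 4 Theoretical Analysis

### 4.1 Sparse Signed Measures on Trees

On the hard instances, a local algorithm sees only a forest. Define the spherical polynomials of the $d$-regular tree by
$$\phi_0=1,\qquad\phi_1(\lambda)=1-\lambda/d,\qquad q\phi_{j+1}=(d-\lambda)\phi_j-\phi_{j-1},\tag{1}$$
and put $\phi_\infty=0$. For finitely supported weights $w$ on a forest of maximum degree at most $d$, let
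$$R_w(\lambda)=\sum_{x,y}w_xw_y\,\phi_{\operatorname{dist}(x,y)}(\lambda).$$
This will be the mean squared error of $w$ at frequency $\lambda$. For a probability measure $\nu$, define
$$\mathcal E_T(\nu)=\frac1T\ \min_{k\ge0:\ q^k\le40T}\ q^k\Lambda_k(\nu).$$

**Theorem 2 (Tree Inequality).** *Let $\delta>0$, and let $\nu$ be a probability measure on $[\delta,\lambda_*]$. Let $w$ be a real function with at most $T$ nonzero values on a forest of maximum degree at most $d$. Then*
$$\int R_w\,d\nu\ \ge\ \frac{\delta}{320\,d}\ \mathcal E_T(\nu)\,\Big(\sum_xw_x\Big)^2 .$$

On a single tree, $R_w(0)=(\sum_xw_x)^2$. The theorem therefore limits how fast $R_w$ can fall between $0$ and the band. As in Turán's inequality for exponential sums, the bound depends on the number of terms and not on the degree of $R_w$, which can be arbitrarily large.

### 4.2 Optimality for Every Power Spectrum

Random lifts are defined in Appendix A. Lifting a signal preserves its mean and its power spectrum.

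**Theorem 3 (Filtered Balls Are Optimal).** *Let $H$ be a simple $d$-regular graph. Let $f_H$ be a signal on $H$ of variance one whose power spectrum $\nu$ is supported in $[\delta,\lambda_*]$, with $\delta>0$. Let $f$ be its lift to a randomly labeled random $N$-lift of $H$. Every local coreset rule with budget $T$, even one that knows $H$ and $f_H$, satisfies*
$$\liminf_{N\to\infty}\ \mathbb E(\hat\mu-\mu)^2\ \ge\ \frac{\delta}{320\,d}\,\mathcal E_T(\nu).\tag{2}$$
*If its weights are nonnegative, the left side is at least $1/T$. Conversely, Algorithm 1 with at most $120T$ nodes achieves mean squared error at most $\mathcal E_T(\nu)/20$ for every signal with power spectrum $\nu$, on every graph of maximum degree at most $d$.*

On these graphs, any gain of a local coreset over Monte Carlo must therefore come from negative weights.

### 4.3 Mean Estimation of Band-Limited Signals

**Theorem 4 (Minimax Rate).** *Let $d\ge3$ and $0<\delta<\omega<\lambda_*$. Put*
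$$\rho=\frac{\sqrt\omega+\sqrt\delta}{\sqrt\omega-\sqrt\delta},\qquad\beta=\max\Big\{\frac12,\ \frac{\log\rho}{\log q}\Big\}.$$
*There are $c,C>0$, depending only on $d,\delta,\omega$, such that for all $T\ge1$,*
$$c\,T^{-2\beta}\ \le\ \inf_{\hat\mu}\ \sup_{(G,f)\in\mathcal B(\delta,\omega)}\mathbb E(\hat\mu-\mu)^2\ \le\ C\,T^{-2\beta},$$
*where the infimum is over all local estimators with budget $T$. Algorithm 1 attains the upper bound with at most $T$ columns.*

*For local coreset rules, the lower bound holds even if $G$ is required to be $d$-regular with $\lambda_1\ge\delta$ and $\dim PW_\omega(L)\le\log_q(40T)+2$.*

Solving $\rho^2>q$ shows that the Monte Carlo rate can be beaten if and only if
$$\frac\omega\delta\ <\ \kappa_d:=\frac{d+2\sqrt{d-1}}{d-2\sqrt{d-1}}.$$
This is the limiting condition number of the Laplacian of large Ramanujan graphs. For example, $\kappa_3\approx34$, $\kappa_5=9$ and $\kappa_{10}=4$. For $d=5$ and $\omega/\delta=25/9$, the optimal root-mean-square error is $\Theta(1/T)$.

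The exponent depends on the band only through $\omega/\delta$, so scaling all low frequencies down does not improve it. Narrow bands are natural in clustered graphs. In a block model with a common inter-cluster edge probability, all cluster-constant vectors of mean zero share one eigenvalue of the expected Laplacian.

**Theorem 5 (The Price of Locality).** *Let $d\ge3$ and $K\ge2$.*

1. *On every connected graph of maximum degree at most $d$, Algorithm 1, given $\lambda_1,\dots,\lambda_{K-1}$, integrates $\operatorname{span}\{u_0,\dots,u_{K-1}\}$ exactly with at most $3q^{K-1}$ nodes.*
2. *There is a list of positive values $\lambda_1,\dots,\lambda_{K-1}$ with the following property. Every local coreset rule with budget $T<q^{K-1}/40$ has mean squared error at least $c_d/T$ for some $d$-regular graph with these eigenvalues and some signal of variance one in that span. Here $c_d>0$ depends only on $d$.*

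The worst-case error thus passes from the Monte Carlo rate to zero within a factor $120$ in size. Local access raises the number of nodes needed for exactness from at most $K$ to $\Theta((d-1)^{K-1})$.

## 5 Conclusion and Future Work

For noiseless low-frequency signals on bounded-degree graphs, the degree and the ratio $\omega/\delta$ determine the optimal exponent of local mean estimation, and polynomial filters attain it.

Several questions remain. We have not determined the optimal error under noise or for $\omega>\lambda_*$. We do not quantify how large $n$ must be in terms of $T$ in the lower bounds. Finally, in the bound against general estimators, the signal has no nonconstant frequency below $\delta$, but we do not show that the graph has $\lambda_1\ge\delta$. We prove that refinement only for coreset rules.

## Appendix A. Graph Model and Cited Results

A *random $N$-lift* of $H$ has node set $V(H)\times\{1,\dots,N\}$. Each edge of $H$ is replaced by an independent uniform perfect matching between the two corresponding fibers. It is *randomly labeled* if its nodes are renamed by an independent uniform bijection to $\{1,\dots,n\}$. A signal on $H$ lifts to the signal that is constant on fibers.

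We use three results from the literature.

**Fact A** (Figà-Talamanca and Nebbia, 1991; Csóka et al., 2015). For $\lambda\in[0,2d]$, the kernel $\phi_{\operatorname{dist}(x,y)}(\lambda)$ on the $d$-regular tree is positive semidefinite. In particular, $R_w(\lambda)\ge0$.

**Fact B** (Dong and McKenzie, 2024, Theorem 1.2). For $d\ge3$ and any $0\le a_1\le\dots\le a_K\le\lambda_*$, there is a sequence of finite simple $d$-regular graphs with $\lambda_k\to a_k$ for $1\le k\le K$.

**Fact C** (Bordenave and Collins, 2019, Theorem 2). Fix a $d$-regular graph $H$ and $\omega<\lambda_*$. With probability tending to one, all Laplacian eigenvalues of a random $N$-lift on the orthogonal complement of the lifted signals exceed $\omega$.

## Appendix B. Deferred Proofs and Auxiliary Lemmas

We first prove the tree inequality. We then transfer it to coreset rules on random lifts, and finally to general estimators.

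### B.1 Proof of Theorem 2

We construct a superposition of eigenfunctions that has small norm and equals one on the support of $w$.

**Reductions.** The quantity $R_w$ is additive over the trees of the forest. If tree $i$ carries $T_i\geq 1$ nonzero weights with sum $W_i$, then $\sum_iW_i^2/T_i\ge(\sum_iW_i)^2/T$. Also, $T\mathcal E_T(\nu)$ is nonincreasing in $T$. It therefore suffices to treat one tree.

Both sides of the inequality depend on finitely many moments of $\nu$. By Gauss quadrature, we may assume that $\nu$ consists of $m<\infty$ atoms in $[\delta,\lambda_*]$. Define $r$ by
$$q^r\le40T<q^{r+1}.$$
If $m\le r$, then $\Lambda_r(\nu)=0$ and the claim follows from Fact A. So assume $m\ge r+1$.

Embed the tree in the $d$-regular tree. Choose an edge $o^-o$ such that $S=\operatorname{supp}w$ lies in the half-tree $\mathbb T$ on the side of $o$. Every $x\in\mathbb T$ has a parent $x^-$ and $q$ children. For a function $h$ on $\mathbb T$, set $h(o^-)=h(o)$ and define
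$$\operatorname{av}h(x)=\frac1q\sum_{y:\,y^-=x}h(y),\qquad\nabla h(y)=h(y)-\operatorname{av}h(y^-),\qquad\mathcal N(h)=h(o)^2+\sum_{y\ne o}\nabla h(y)^2 .$$
Call $h$ a *$\lambda$-wave* if $\nabla h$ has finite support and
$$q\operatorname{av}h(x)=(d-\lambda)h(x)-h(x^-)\qquad(x\in\mathbb T).\tag{3}$$

The next lemma is a deterministic form of the Markov property of Gaussian waves (Elon, 2009; Csóka et al., 2015).

**Lemma 6.** *If $0<\lambda\le d$ and $h$ is a $\lambda$-wave, then $\big(\sum_xw_xh(x)\big)^2\le\frac{2d}{\lambda}R_w(\lambda)\,\mathcal N(h)$.*

*Proof.* Write $\phi_j=\phi_j(\lambda)$. We have $1+\phi_1\ge1$ and $1-\phi_2=\lambda(2d-\lambda)/(dq)\ge\lambda/q$. Put
$$\zeta(o)=\zeta(o^-)=\frac{h(o)}{1+\phi_1},\qquad\zeta(y)=\frac{\nabla h(y)}{1-\phi_2}\quad(y\in\mathbb T\setminus\{o\}),$$
and let $\tilde h(x)=\sum_z\phi_{\operatorname{dist}(x,z)}\zeta(z)$. By (1), $\tilde h$ satisfies (3).

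The values of $\zeta$ on the children of any node $x'\in\mathbb T$ sum to zero. These children therefore contribute to $\tilde h(x)$ only when $x$ is a strict descendant of $x'$. Hence $\tilde h(o)=\tilde h(o^-)=h(o)$.

Now compare the values of $\tilde h$ at the children $y$ of a node $x$. A node that is not a strict descendant of $x$ is equidistant from all of them. Nodes below these children contribute zero in total. The children themselves contribute $(1-\phi_2)\zeta(y)$. So $\nabla\tilde h=\nabla h$, and (3) gives $\tilde h=h$ by induction on depth. It follows that
$$R_\zeta(\lambda)=\sum_z\zeta(z)h(z)=\frac{2h(o)^2}{1+\phi_1}+\frac{\sum_y\nabla h(y)^2}{1-\phi_2}\le\frac{2d}\lambda\mathcal N(h).$$
By Fact A and Cauchy–Schwarz, $(\sum_xw_xh(x))^2\le R_w(\lambda)R_\zeta(\lambda)$. ∎

Let $P_0=1,P_1,\dots,P_{m-1}$ be the orthonormal polynomials of $\nu$. Their zeros are positive, so we can choose their signs to make $P_k(0)>0$.

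**Lemma 7.** *There are functions $h_0,\dots,h_{m-1}$ on $\mathbb T$ such that:*

1. *$W_\lambda=\sum_kP_k(0)P_k(\lambda)h_k$ is a $\lambda$-wave for every atom $\lambda$ of $\nu$;*
2. *$h_0=1$ on $S$;*
3. *$\sum_{k\le r}q^k\mathcal N(h_k)\le160T$, and $\mathcal N(h_k)=0$ for $k>r$.*

*Proof.* **Step 1: Rewrite the wave equation with positive coefficients.** Let $P_m$ be the polynomial of degree $m$ that vanishes at the atoms and has $P_m(0)=1$. For $0\le k<m$, the three-term recurrence reads
$$(1-\lambda/\lambda_*)P_k=\sum_{l\ge0:\ |l-k|\le1}c_{kl}P_l,$$
where $c_{kl}=\int(1-\lambda/\lambda_*)P_kP_l\,d\nu$ for $l<m$. We have $c_{kk}\ge0$ because $\nu$ is supported in $(0,\lambda_*]$. The leading coefficient of $P_k$ has sign $(-1)^k$, so $c_{k,k+1}>0$. By symmetry, $c_{k,k-1}>0$ for $k\ge1$.

Put $M_{kl}=c_{kl}P_l(0)/P_k(0)$. These numbers are nonnegative, and evaluating the recurrence at zero gives $\sum_lM_{kl}=1$. This is the birth–death chain of Karlin and McGregor (1959). Set $h_m\equiv0$. On the atoms, multiplying $W_\lambda$ by $1-\lambda/\lambda_*$ replaces $h_k$ by $\sum_lM_{kl}h_l$.

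Let $\gamma=q^{-1/2}$, so that $\lambda_*=q(1-\gamma)^2$ and $1-\gamma>1/4$. Then (3) holds for every $W_\lambda$ provided that, for all $k<m$,
$$\operatorname{av}h_k(x)=2\gamma h_k(x)-\gamma^2h_k(x^-)+(1-\gamma)^2\sum_lM_{kl}h_l(x).$$
The coefficients on the right sum to one. So we may instead solve the same equation for $a_k=1-h_k$, with $a_m\equiv1$. By substitution, it suffices to find $a_k,b_k$ for $k<m$ such that $b_k(o)=a_k(o)$ and
$$a_k(y)=\gamma a_k(x)+(1-\gamma)b_k(y)\qquad(y^-=x),\tag{4}$$
$$\operatorname{av}b_k(x)=\bar b_k(x):=\gamma b_k(x)+(1-\gamma)\sum_lM_{kl}a_l(x).\tag{5}$$
Only the average of $b_k$ over the children is prescribed. We use this freedom to make $a_0$ vanish on $S$.

**Step 2: Define an envelope.** Let $\theta=19/20$, and write $z\succeq x$ if $z$ is $x$ or a descendant of $x$. Define
$$s_0(x)=\sum_{z\in S,\ z\succeq x}\theta^{\operatorname{dist}(x,z)},\qquad s_{k+1}=\operatorname{av}s_k,\qquad t_k=(1-s_k)_+,\qquad\Delta_k=t_{k+1}-t_k .$$
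Each $s_k$ has finite support, $t_0=0$ on $S$, and
$$\sum_xs_k(x)\le20Tq^{-k}.\tag{6}$$
Since $s_0=\mathbf 1_S+q\theta s_1$, we have $s_{k+1}\le s_k/(q\theta)$. This and Jensen's inequality give
$$t_k\le t_{k+1}\le\operatorname{av}t_k.\tag{7}$$

We claim that for every child $y$ of $x$,
$$(t_k(x)-t_k(y))_+\le\tfrac18\min\{\Delta_k(x),\Delta_k(y)\}.\tag{8}$$
Suppose the left side is positive, and put $s=s_k(x)$. Then $s<\min\{1,s_k(y)\}$. Also $s_k(y)\le qs_{k+1}(x)\le s/\theta$, so the left side is at most $s/19$. Both $s_{k+1}(x)$ and $s_{k+1}(y)$ are at most $s/(2\theta^2)<0.56s$. Hence $\Delta_k(x)$ and $\Delta_k(y)$ are at least $0.44s>8s/19$. This proves (8).

**Step 3: Solve (4) and (5) inside the envelope.** Put $B_o=1$ and $B_y=B_{y^-}/t_{r+1}(y^-)$. By (6), $\sum_xs_{r+1}(x)<1/2$. Thus any product of $t_{r+1}$ over distinct nodes is at least $1/2$, and $1\le B_x\le2$. We construct the solution from the root down, maintaining
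$$\begin{aligned}|a_k(x)|&\le B_xt_k(x),&\quad|b_k(x)|&\le B_x\big(t_k(x)+\tfrac12\Delta_k(x)\big)&&(k\le r),\\|a_k(x)|&\le B_x,&|b_k(x)|&\le B_x&&(r<k<m).\end{aligned}\tag{9}$$
At the root, let $a_k(o)=b_k(o)$ be $t_k(o)$ for $k\le r$, and $1$ for $k>r$.

Suppose (9) holds at $x$. Let $B\ge B_x$ be the common value of $B_y$ at its children. For $k>r$, set $b_k(y)=\bar b_k(x)$ for every child. Equations (4) and (5) are convex combinations, so (9) is preserved for these $k$. Moreover, $\nabla a_k(y)=0$.

Now let $k\le r$. For $l\le k+1$ we have $|a_l(x)|\le Bt_{k+1}(x)$. If $l\le r$, this follows from (7) and (9). If $l=r+1$, it follows from $B_x=Bt_{r+1}(x)$. Therefore
$$|\bar b_k(x)|\le B\big(t_{k+1}(x)-\tfrac\gamma2\Delta_k(x)\big).\tag{10}$$
For each child $y$, let $e_y$ be $a_k(x)$ minus its nearest point in $[-Bt_k(y),Bt_k(y)]$. By (9), (8) and $1-\gamma>1/4$,
$$|e_y|\le B(t_k(x)-t_k(y))_+,\qquad\frac{\gamma}{1-\gamma}|e_y|\le\frac\gamma2B\min\{\Delta_k(x),\Delta_k(y)\}.\tag{11}$$
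Set
$$b_k(y)=\alpha\,t_k(y)-\frac{\gamma}{1-\gamma}e_y,$$
where $\alpha$ does not depend on $y$. Equation (5) becomes
$$\alpha\operatorname{av}t_k(x)=\bar b_k(x)+\frac{\gamma}{1-\gamma}\cdot\frac1q\sum_ye_y .$$
By (10), (11) and (7), the right side has absolute value at most $Bt_{k+1}(x)\le B\operatorname{av}t_k(x)$. So there is a solution with $|\alpha|\le B$. The bound on $b_k(y)$ in (9) now follows from (11). By (4),
$$a_k(y)=\gamma\big(a_k(x)-e_y\big)+(1-\gamma)\alpha\,t_k(y),\tag{12}$$
which is a convex combination of two numbers in $[-Bt_k(y),Bt_k(y)]$. This completes the induction. Since $t_0=0$ on $S$, (9) gives property 2.

**Step 4: Bound the norms by telescoping.** For $k>r$, both $h_k(o)$ and $\nabla h_k$ vanish. Let $k\le r$. By (7) and (11), $|e_y|\le B|\nabla t_k(y)|$. By (12), the vector $(\nabla a_k(y))_y$ over the children of $x$ is obtained by centering the vector
$$\big((1-\gamma)\alpha\nabla t_k(y)-\gamma e_y\big)_y,$$
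whose entries are bounded in absolute value by $2|\nabla t_k(y)|$. Centering does not increase the Euclidean norm, and $h_k(o)=1-t_k(o)$. Hence $\nabla h_k$ has finite support, which completes property 1, and
$$\mathcal N(h_k)\le4\,\mathcal N(1-t_k).\tag{13}$$

Let $\chi(s)=\int_0^s\min\{1,z\}\,dz$, so that $\chi'(s_k)=1-t_k$. Since $\chi'$ is nondecreasing and $1$-Lipschitz,
$$\chi(s')\ge\chi(s)+\chi'(s)(s'-s)+\tfrac12\big(\chi'(s')-\chi'(s)\big)^2\qquad(s,s'\ge0).$$
Take $s=s_{k+1}(x)$ and $s'=s_k(y)$, and sum over the children $y$ of $x$. The linear terms cancel. A sum of squared deviations is smallest about the mean, so
$$\tfrac12\sum_{y^-=x}\nabla t_k(y)^2\le\sum_{y^-=x}\chi(s_k(y))-q\,\chi(s_{k+1}(x)).$$
Taking $s=0$ gives $\frac12(1-t_k(o))^2\le\chi(s_k(o))$. With $X_k=\sum_x\chi(s_k(x))$, these inequalities add up to
$$\mathcal N(1-t_k)\le2(X_k-qX_{k+1}).$$
Multiply by $q^k$ and sum. By (13), (6) and $\chi(s)\le s$,
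$$\sum_{k\le r}q^k\mathcal N(h_k)\le8X_0\le160T.\qquad∎$$

**Completion of the proof.** Orthonormality gives $\int W_\lambda\,d\nu=h_0$. Testing $\Lambda_k$ with $P_k/P_k(0)$ gives $P_k(0)^2\le1/\Lambda_k(\nu)$. Hence
$$\int\mathcal N(W_\lambda)\,d\nu=\sum_{k\le r}P_k(0)^2\mathcal N(h_k)\le\frac{160}{\mathcal E_T(\nu)}.$$
By Lemma 6 and Cauchy–Schwarz,
$$\Big(\sum_xw_x\Big)^2=\Big(\int\sum_xw_xW_\lambda(x)\,d\nu\Big)^2\le\frac{2d}\delta\cdot\frac{160}{\mathcal E_T(\nu)}\int R_w\,d\nu.\qquad∎$$

### B.2 Proof of Theorem 3

For the upper bound, let $k$ attain the minimum in $\mathcal E_T(\nu)$ and let $p$ attain $\Lambda_k(\nu)$. Apply Proposition 1 with $\ell=\lfloor40T/q^k\rfloor\ge20T/q^k$.

We prove the lower bound in a stronger form. It remains true if the squared error is counted only on an event $\mathcal A$ that depends on the lift, not on the labels, and has probability $1-o(1)$.

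**Step 1: The rule sees a forest.** This is the birthday argument of Goldreich and Ron (2002). Fix the coins of the rule. We may assume that it reads no column twice and that it reads the columns of all nodes in $\operatorname{supp}w$. It sees at most $\bar v=(d+1)(Q(n)+T)=o(\sqrt N)$ nodes.

Call a run *fresh* if all neighbors revealed by each column are previously unseen, except for the neighbor through which that node was discovered, if there is one. Condition on the labeling and expose the matchings as they are needed. Each new partner is uniform among at least $N-\bar v$ nodes, of which at most $\bar v$ have been seen. So the run is fresh with probability at least $1-\bar v^2/(N-\bar v)=1-o(1)$.

A fresh run reveals a labeled forest $F$, which determines the run and the weights $w$. Since the graph is $d$-regular, this run occurs exactly when the labeled graph contains $F$.

**Step 2: The projection to $H$ is nearly uniform.** Let $F$ have $v$ nodes and $c$ components. Let $\Psi_F$ be the set of homomorphisms $F\to H$ that are injective on each neighborhood. The projection of $F$ to $H$ belongs to $\Psi_F$.

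Write $(n)_v$ for the falling factorial. Given the lift, the probability of the run $F$ with projection $\psi$ is $Y/(n)_v$, where $Y$ counts the embeddings of $F$ in the lift that project to $\psi$. Such an embedding is determined by one node in each component, so $Y\le N^c$.

There are at least $N^v(1-v^2/N)$ injective placements of the nodes in their fibers. The edges of $F$ above one edge of $H$ form a matching, so each placement is an embedding with probability at least $N^{-(v-c)}$. Therefore
$$\mathbb E[Y\mathbf 1_{\mathcal A}]\ge\big(1-\bar v^2/N-\mathbb P(\mathcal A^c)\big)N^c .$$
Also $\mathbb P(F)\le|\Psi_F|N^c/(n)_v$. Uniformly in the coins, in $F$ and in $\psi$, we obtain
$$\mathbb P(F,\psi,\mathcal A)\ge(1-o(1))\,\mathbb P(F)/|\Psi_F|.\tag{14}$$

**Step 3: Compute the error.** A uniform $\psi\in\Psi_F$ is independent on different components. By regularity, it maps a path of length $j$ to a uniform nonbacktracking walk in $H$. By (1), the averaging operator of these walks is $\phi_j(L_H)$. For any mean-zero signal $g$ on $H$, it follows that
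$$\mathbb E_\psi\big[g(\psi x)g(\psi y)\big]=\int\phi_{\operatorname{dist}(x,y)}\,d\nu_g .\tag{15}$$
Take $g=f_H-\mu$. Since $\sum_xw_x=1$, the error of the rule is $\sum_xw_xg(\psi x)$. Its mean square under uniform $\psi$ is $\int R_w\,d\nu$. Now (14), Step 1 and Theorem 2 give (2).

Finally, let $\lambda\le\lambda_*$ and $\gamma=q^{-1/2}$. Then $\phi_1\ge2\sqrt q/d>\gamma\phi_0$, and
$$\phi_{j+1}-\gamma\phi_j=\gamma(\phi_j-\gamma\phi_{j-1})+\frac{\lambda_*-\lambda}{q}\phi_j .$$
By induction, all $\phi_j(\lambda)$ are nonnegative. For $w\ge0$, this gives $R_w(\lambda)\ge\sum_xw_x^2\ge1/T$. ∎

### B.3 Proof of Theorem 4: Upper Bound and Coreset Rules

Let $C_k$ be the Chebyshev polynomial of degree $k$, and put $z(\lambda)=(\omega+\delta-2\lambda)/(\omega-\delta)$. Then $C_k(z(0))=(\rho^k+\rho^{-k})/2$.

**Upper bound.** If $\beta=1/2$ or $T<3$, use $p=1$ and $\ell=T$. Otherwise, let $k$ be the largest integer with $3q^k\le T$. Use $\ell=1$ and $p=C_k(z(\cdot))/C_k(z(0))$. By Proposition 1, the mean squared error is at most $4\rho^{-2k}\le4(3q/T)^{2\beta}$.

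**The hard spectrum.** Let $\nu_0$ be the arcsine law on $[\delta,\omega]$. Its orthonormal polynomials are $1$ and $\sqrt2\,C_j(z(\cdot))$, $j\ge1$. Hence
$$\Lambda_k(\nu_0)=\Big(1+2\sum_{j=1}^kC_j(z(0))^2\Big)^{-1}\ge\frac{1-\rho^{-2}}2\,\rho^{-2k}.$$
Since $\rho\le q^\beta$ and $\beta\ge1/2$,
$$\frac{\delta}{320\,d}\,\mathcal E_T(\nu_0)\ \ge\ \varepsilon_T:=\frac{\delta(1-\rho^{-2})}{16\,d}\,(40T)^{-2\beta}.\tag{16}$$

**Lower bound for coreset rules.** Fix $K\ge2$. The uniform measure on the $K-1$ zeros of $C_{K-1}(z(\cdot))$ has the same moments as $\nu_0$ up to degree $2K-3$. It therefore has the same $\Lambda_k$ for $k\le K-2$. These values depend continuously on the $K-1$ distinct atoms, which lie in $(\delta,\omega)$.

By Fact B, there is a simple $d$-regular graph $H$ with
$$\delta<\lambda_1<\dots<\lambda_{K-1}<\omega<\lambda_K,$$
such that the uniform measure $\nu$ on $\lambda_1,\dots,\lambda_{K-1}$ satisfies $\Lambda_k(\nu)\ge\Lambda_k(\nu_0)/2$ for $k\le K-2$. Let $f_H$ be a signal with power spectrum $\nu$.

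Let $\mathcal A$ be the event in Fact C. On $\mathcal A$, the lift has the same $\lambda_1,\dots,\lambda_{K-1}$ as $H$, and $\dim PW_\omega(L)=K$. Suppose $40T<q^{K-1}$. The stronger form of (2) in B.2, together with (16), shows that every local coreset rule has mean squared error at least $\varepsilon_T/4$ on some labeled lift in $\mathcal A$. Taking $K=\lfloor\log_q(40T)\rfloor+2$ proves the last statement of the theorem. ∎

### B.4 Proof of Theorem 4: General Estimators

We first prove the bound for an ideal Gaussian signal on a forest, and then realize that signal approximately on finite graphs. Fix $T$ and the coins of the estimator. We may assume that it reads exactly $T$ distinct values, reads no column twice, and reads the column of a node before its value.

**Step 1: Covariance matrices.** Put $\Phi(j)=\int\phi_j\,d\nu_0$. For $\lambda\in[\delta,\omega]$, the characteristic roots of (1) are distinct and lie in $(0,1)$. So $\phi_j\to0$ uniformly on this interval.

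For a set $S$ of $T$ nodes in a forest of maximum degree at most $d$, let $\Sigma_S=(\Phi(\operatorname{dist}(x,y)))_{x,y\in S}$. If $w^\top\Sigma_Sw=\int R_w\,d\nu_0=0$, then the polynomial $R_w$ vanishes on $[\delta,\omega]$, and hence identically. Its coefficient of $\phi_0$ in the basis $(\phi_j)$ is $\|w\|^2$, so $w=0$. Thus $\Sigma_S$ is positive definite.

These matrices form a compact set. Indeed, along a subsequence of any sequence of configurations, each pairwise distance is constant or tends to infinity. The limiting matrix is realized by placing the groups at bounded mutual distance in separate trees. Hence $\Sigma_S\succeq\sigma\,\mathrm{Id}$ for some $\sigma>0$ that depends only on $T,d,\delta,\omega$.

Apply Theorem 2 and (16) to $w=\Sigma_S^{-1}\mathbf 1$. This gives
$$I(S):=\mathbf 1^\top\Sigma_S^{-1}\mathbf 1\le1/\varepsilon_T.\tag{17}$$

**Step 2: The ideal experiment.** Let $0<\eta<1/2$ and $\tau=\sqrt{\varepsilon_T/8}$. In the experiment $\mathbb P^*_\pm$, each column is completed to $d$ neighbors with uniformly random unseen labels. The values are jointly Gaussian, with mean $\pm\tau$ and covariance $(1-\eta)\Phi(\operatorname{dist}(x,y))$ in the revealed forest.

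Let $S_t$ be the first $t$ evaluated nodes. Given the past, the $t$-th value is Gaussian with the same variance under both signs. The difference of its two means depends only on the configuration $S_t$. Its conditional Kullback–Leibler divergence is therefore the same as for a fixed design, namely
$$\frac{2\tau^2}{1-\eta}\big(I(S_t)-I(S_{t-1})\big).$$
The columns contribute no divergence. By the chain rule and (17), the total divergence is at most $4\tau^2/\varepsilon_T=1/2$. Pinsker's inequality bounds the total variation distance by $1/2$. So, for a uniform sign, the estimate misses the mean $\pm\tau$ by at least $\tau$ with probability at least $1/4$.

**Step 3: A graph with many covering maps.** The uniform measure on $m$ Chebyshev zeros tends weakly to $\nu_0$, and $\phi_j\to0$ uniformly. By Fact B, there are an integer $m$ and a simple $d$-regular graph $H$ with $\lambda_1,\dots,\lambda_m\in[\delta,\omega]$ such that
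$$\sup_j\Big|\frac1m\sum_{k=1}^m\phi_j(\lambda_k)-\Phi(j)\Big|\le\frac{\eta\sigma}{2T}.\tag{18}$$
Let $g_1,\dots,g_m$ be corresponding orthogonal eigenvectors, each of mean square one.

We build $G$ by gluing stars, in the spirit of the common covers of Leighton (1982). Fix integers $J$ and $N$. A *type* is a $J$-tuple whose $i$-th entry is a node $a_i$ of $H$ together with an ordering of its $d$ neighbors. Take $N$ nodes of each type, each with $d$ ports. The *class* of port $l$ is the $J$-tuple of directed edges from each $a_i$ to its $l$-th neighbor.

Every class contains $Nd(q!)^J$ ports. Match each class uniformly at random with the class obtained by reversing all its edges. Then label the nodes at random.

Each map $\pi_i$ that sends a node to its entry $a_i$ is a covering map $G\to H$. In particular, $G$ is simple and $d$-regular, and $g_k\circ\pi_i$ is an eigenvector with eigenvalue $\lambda_k$. Let
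$$f=\pm\tau+\frac1{\sqrt{Jm}}\sum_{i=1}^J\sum_{k=1}^m\xi_{ik}\;g_k\circ\pi_i,$$
with a uniform sign and independent standard Gaussians $\xi_{ik}$. Then $\mu=\pm\tau$, and $\nu_f$ is supported in $[\delta,\omega]$.

At a uniform node, $\pi_1,\dots,\pi_J$ are independent and uniform. The functions $g_k\circ\pi_i$ are thus orthonormal for the uniform measure, and $f$ has variance $\sum\xi_{ik}^2/(Jm)$. For large $J$, this is at most $4$ with probability at least $1-\eta$.

**Step 4: Compare the experiments.** Expose labels and matchings as they are needed. An unseen label named by the estimator receives a uniform unseen node. A port receives a uniform unmatched partner in the reversed class. A newly reached node receives a uniform unseen label.

Modify this process by drawing from all nodes, and from all ports of the class, and by treating every draw as a new node of the drawn type. The two processes can be coupled to agree until a draw hits a node already seen. Only $o(\sqrt N)$ nodes are seen, so this has probability $o(1)$ as $N\to\infty$.

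In the modified process, columns are answered as in Step 2. The maps $\pi_i$ are generated along the forest $F$ as independent uniform elements of $\Psi_F$. This is because the $J$ orderings at a new node are independent and uniform, subject to the edge by which the node was reached.

Fix a forest $F$ and a set $S$ of $T$ of its nodes. Given these maps, $f|_S$ is Gaussian for each sign. Its covariance $\Sigma'$ is an average of $J$ independent matrices whose entries are bounded in terms of $H$. By (15), (18) and Chebyshev's inequality, we can choose $J$, independently of $F$ and $S$, so that
$$(1-\eta)\Sigma_S\preceq\Sigma'\preceq(1+\eta)\Sigma_S$$
with probability at least $1-\eta$. On this event, the density of $N(\pm\tau\mathbf 1,\Sigma')$ is everywhere at least $\big(\frac{1-\eta}{1+\eta}\big)^{T/2}$ times the density of $N(\pm\tau\mathbf 1,(1-\eta)\Sigma_S)$.

A complete transcript consistent with the estimator specifies $F$, $S$ and the observed values. Its density is the probability of its labels, multiplied by the density of $f|_S$ at those values for that fixed $F$ and $S$. The pointwise comparison therefore applies to adaptive estimators. Under each sign, the law of the modified transcript is at least
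$$(1-\eta)\Big(\frac{1-\eta}{1+\eta}\Big)^{T/2}\,\mathbb P^*_\pm .$$

Choose $\eta$ small in terms of $T$, then $H$, then $J$, and finally $N$. None of these choices depends on the coins. By Step 2, with probability at least $1/5$ the signal has variance at most $4$ and $|\hat\mu-\mu|\ge\tau$.

Given any local estimator, apply this conclusion to the estimator $f\mapsto2\hat\mu(f/2)$. With probability at least $1/5$, the pair $(G,f/2)$ lies in $\mathcal B(\delta,\omega)$ and the original estimator errs on it by at least $\tau/2$. Its worst-case mean squared error is therefore at least $\tau^2/20=\varepsilon_T/160$. ∎

### B.5 Proof of Theorem 5

For part 1, take $\ell=1$ and $p(\lambda)=\prod_{k=1}^{K-1}(1-\lambda/\lambda_k)$. Then $p(L)f=\mu\mathbf 1$ for every $f\in\operatorname{span}\{u_0,\dots,u_{K-1}\}$, so every seed gives the exact mean.

For part 2, take $\omega=\lambda_*/2$ and $\delta=\omega/\kappa_d$, so that $\beta=1/2$. The graph $H$ chosen in B.3 then depends only on $d$ and $K$. Use its eigenvalues $\lambda_1,\dots,\lambda_{K-1}$ as the list. For every $T<q^{K-1}/40$, B.3 gives a lift with these eigenvalues on which the mean squared error is at least $\varepsilon_T/4$. By (16), this equals $c_d/T$ for a constant $c_d>0$ that depends only on $d$. ∎
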